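\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hess}{\nabla^2}
\newcommand{\tlO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{Escaping From Saddle Points One Step at a Time --- \\
A Potential Function for Noisy Stochastic Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ge, Huang, Jin and Yuan that noisy
stochastic gradient descent finds a local minimum of a strict saddle function
in polynomially many iterations. Earlier analyses follow the algorithm for many
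steps near a saddle point, until the objective has gone down. We instead
subtract an explicit bounded correction from the objective, and show that the
result goes down in expectation at \emph{every} step until the algorithm is
near a local minimum. The saddle point case then takes one first-order Taylor
expansion of the gradient. We recover the whole theorem, including the range of
learning rates, the polynomial dependence on all parameters and the high
probability guarantee for the last iterate, with explicit constants.
\end{abstract}

\section{Introduction}

To minimize a function $f:\R^d\to\R$, stochastic gradient descent repeats the
update
\[
w_{t+1}=w_t-\eta\,(\nabla f(w_t)+\xi_t),
\]
where $\eta$ is the learning rate and $\xi_t$ is noise of mean zero. It is easy
to see why this finds a point with small gradient. While the gradient is large,
each step lowers the expected value of $f$, and a bounded function cannot be
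lowered forever.

For non-convex $f$ the point found in this way may be a saddle point.
\citet{ge2015} introduced the \emph{strict saddle} property, and proved that
under this property the algorithm goes on to a local minimum, provided there is
noise in all directions. Their proof is much harder, because at a saddle point
one step can \emph{raise} the expected value of $f$: a single direction of
negative curvature competes with up to $d-1$ directions of positive curvature.
The negative direction takes on the order of $1/\eta$ steps to win, and most of
the work goes into controlling the trajectory during that time. This suggests a
question.

\medskip
\noindent\textbf{Question:} Can $f$ be replaced, in the analysis only, by a
bounded function for which the one-step argument also works at saddle points?
\medskip

We show that it can, and obtain a short proof of their main theorem.

\subsection{Summary of Results}

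\paragraph{A potential function}
Our potential is $V=f-\Phi/(8\mu)$, where $\mu$ is a small constant and $\Phi$
measures the component of the gradient along nearby directions of negative
curvature (Definition~\ref{def:potential}). It does not depend on $\eta$.

\begin{theorem}[informal]
Let $f$ be bounded, with Lipschitz gradient and Hessian, and let $\eta$ be
small. One step of Algorithm~\ref{alg} lowers the expected value of $V$ by
$\Omega(\eta^2)$, unless the current point has gradient $\tlO(\sqrt\eta)$ and
no significantly negative Hessian eigenvalue.
\end{theorem}

\paragraph{Convergence to a local minimum}
For a strict saddle function the exceptional points lie next to local minima,
and another one-step inequality keeps the algorithm there. This proves
Theorem~6 of \citet{ge2015}, which is Theorem~\ref{thm:main} below. Beyond
calculus and Markov's inequality, the only result we quote is Hoeffding's lemma
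for one bounded random variable. We do not revisit the constrained variant or
the tensor application of that paper.

\subsection{Related Works}

\paragraph{Comparison with a quadratic model}
\citet{ge2015} couple the iterates with a second sequence that runs on the
quadratic approximation of $f$. They solve this sequence explicitly, bound its
size and its distance from the true iterates by two concentration arguments,
and join stretches of varying length by stopping times. \citet{vlaski2019} keep
the second sequence and use moment bounds up to order four in place of
concentration. \citet{chen2020} also use a local quadratic model, for Langevin
dynamics. Our three lemmas correspond to the three cases of \citet{ge2015}, but
we have no second sequence.

\paragraph{Improve or localize}
The simplest earlier approach that we know is that of \citet{jin2017,jin2021}.
A run that fails to decrease $f$ must stay near its starting point, while two
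coupled runs that both stay near a saddle point must separate exponentially.
For stochastic gradients, both statements require martingale concentration over
a window of many steps. \citet{daneshmand2018} similarly play localization
against exponential growth, in expectation and for a single run. The analyses
of \citet{jin2021} and \citet{fang2019} give much better rates for finding
second-order stationary points than the theorem considered here, and we do not
match those rates. Our gain is in the proof, which needs no escape window,
localization, coupling or exponential growth estimate.

\paragraph{Lyapunov functions near saddle points}
The closest idea to ours is due to \citet[Section~3]{menz2014}. For the
low-temperature Langevin diffusion of a Morse function, they obtain a drift
condition by modifying the function in a small neighborhood of each critical
point that is not a minimum. \citet{son2026} uses such a modification for
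tempering chains. Earlier, \citet{pemantle1990} proved that stochastic
approximation avoids unstable points, using a local function that measures
distance from the stable manifold and tends to increase. These constructions
work around one critical point at a time. Our setting allows degenerate and
non-isolated saddle points, and even regions of small gradient with no critical
point, and all bounds have to be polynomial. What we add is a single global
formula that meets these requirements. Its ingredients are the loss function of
\citet{huber1964} and an envelope in the style of \citet{moreau1965}.
\citet{mudrik2026} also augment the objective using negative curvature, but
they change the dynamics to follow the new objective. Our passage from one-step
inequalities to hitting and exit times is classical
\citep{foster1953,hajek1982}.

\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and
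$\lambda_{\min}$ for the least eigenvalue of a symmetric matrix. Logarithms are
natural, and $a\wedge b=\min\{a,b\}$.

\paragraph{Stochastic gradients}
A \emph{stochastic gradient oracle of radius $Q$} answers a query $w$, using
fresh randomness, with a vector $SG(w)$ such that $\E[SG(w)]=\nabla f(w)$ and
$\|SG(w)-\nabla f(w)\|\le Q$. The distribution of the error may depend on $w$.

\paragraph{Smoothness and strong convexity}
We call $f$ \emph{$\beta$-smooth} if $\nabla f$ is $\beta$-Lipschitz. If $f$ is
$\beta$-smooth and its Hessian is $\rho$-Lipschitz, then
$\|\Hess f\|\le\beta$, and Taylor's theorem gives
\begin{align}
f(w+x)-f(w)-\ip{\nabla f(w)}{x}&\le\tfrac{\beta}{2}\|x\|^2,\label{eq:taylor1}\\
\|\nabla f(w+x)-\nabla f(w)-\Hess f(w)x\|&\le\tfrac{\rho}{2}\|x\|^2.
\label{eq:taylor2}
\end{align}
We call $f$ \emph{$\alpha$-strongly convex} on a ball if
$\Hess f\succeq\alpha I$ there. If the center $w^\star$ of the ball is a local
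minimum, then every $w$ in the ball satisfies
\begin{equation}\label{eq:convex}
\ip{\nabla f(w)}{w-w^\star}\ge\alpha\|w-w^\star\|^2 .
\end{equation}

\paragraph{Hoeffding's lemma}
A random variable $Y$ with $|Y|\le c$ satisfies
$\E e^{Y}\le e^{\E Y+c^2/2}$ \citep{hoeffding1963}.

\section{One-step analysis for strict saddle functions}\label{sec:sgd}

In this section we recall the setting and the theorem of \citet{ge2015}, define
the potential, and state the three inequalities that make up the proof.

\subsection{Strict saddle property}

\begin{definition}\label{def:saddle}
A twice differentiable $f$ is
\emph{$(\alpha,\gamma,\epsilon,\delta)$-strict saddle} if each $w\in\R^d$ falls
under at least one of these cases:
\begin{enumerate}
\item $\|\nabla f(w)\|\ge\epsilon$;
\item $\lambda_{\min}(\Hess f(w))\le-\gamma$;
\item $w$ is within distance $\delta$ of a local minimum $w^\star$, and $f$ is
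$\alpha$-strongly convex on the closed ball of radius $2\delta$ around
$w^\star$.
\end{enumerate}
\end{definition}

\begin{algorithm}[ht]
\caption{Noisy stochastic gradient \citep{ge2015}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Oracle $SG$, starting point $w_0$, learning rate $\eta$, number of
steps $T$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw an independent, uniformly random unit vector $n_t$.
\STATE $w_{t+1}\leftarrow w_t-\eta\,(SG(w_t)+n_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $f:\R^d\to\R$ be $(\alpha,\gamma,\epsilon,\delta)$-strict saddle and
$\beta$-smooth, with $\rho$-Lipschitz Hessian and $|f|\le B$, and let the
oracle have radius $Q$. There is $\eta_{\max}=\tilde\Theta(1)$ with the
following property. Let $\zeta\in(0,1)$, $\ell=\max\{1,\log(1/\zeta)\}$ and
$0<\eta\le\eta_{\max}/\ell$. From any starting point, after
$T=\tlO(\eta^{-2}\ell)$ steps of Algorithm~\ref{alg}, the iterate $w_T$ is
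within distance $\tlO\big(\sqrt{\eta\log(1/\eta\zeta)}\big)$ of a local minimum
with probability at least $1-\zeta$.
\end{theorem}

As in \citet{ge2015}, $\tlO$ and $\tilde\Theta$ suppress factors that are
polynomial in $d,Q,B,\beta,\rho,1/\alpha,1/\gamma,1/\epsilon,1/\delta$ and do
not involve $\eta$ or $\zeta$. The hypotheses survive if we decrease
$\alpha,\gamma$ or increase $\beta,\rho,B$, so we assume
$\alpha,\gamma\le1\le\beta,\rho,B$ throughout. We use three constants:
\begin{equation}\label{eq:constants}
L=2\sqrt{\beta B}+Q+1,\qquad
\mu=\frac{\gamma^2}{64\,d\beta L^2},\qquad
s=\frac{\mu^2}{\rho}.
\end{equation}

\subsection{Proof sketch}

Each of the three lemmas concerns a single step, under the hypotheses of
Theorem~\ref{thm:main} on $f$ and the oracle. We write $w$ for the current
point, $g=\nabla f(w)$ for its gradient and $w+\Delta$ for the next point.
Expectations are conditional on the past. Complete proofs are in
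Appendix~\ref{app}.

The first lemma is the usual descent inequality.

\begin{lemma}[Gradient]\label{lem:gradient}
For every $w$,
$\;\E f(w+\Delta)\le f(w)-\eta\|g\|^2+\frac12\beta L^2\eta^2$.
\end{lemma}

The second says that near a local minimum, a very steep function of the
distance grows slowly in expectation. The algorithm is therefore unlikely to
move away in polynomial time.

\begin{lemma}[Local minimum]\label{lem:minimum}
Let $\eta\le1$ and let $w^\star$ be as in case 3 of
Definition~\ref{def:saddle}. Put $\theta=\alpha/(2L^2\eta)$ and
$X(w)=\exp(\theta\|w-w^\star\|^2)$. If $\|w-w^\star\|\le2\delta$, then
$\E X(w+\Delta)\le X(w)+1$.
\end{lemma}

To see what improves at a saddle point, take $f(w)=\frac12w^THw$ with exact
gradients, and a unit vector $v$ with $Hv=-\lambda v$, $\lambda>0$. One step
sends $y=\ip{v}{\nabla f(w)}$ to $(1+\eta\lambda)y+\eta\lambda\ip{v}{n}$. Both
the gradient and the noise increase $\E y^2$, the noise by $\eta^2\lambda^2/d$.
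So $f$ minus a large multiple of $y^2$ decreases in expectation at every step.

For general $f$ the direction $v$ changes from place to place, possibly
discontinuously. We therefore let $w$ borrow a direction from any point $z$, at
a price quadratic in $\|w-z\|$, and take the best offer. We also cap the slope
of $y^2$, so that an inaccurate direction does little harm.

\begin{definition}[Potential]\label{def:potential}
Let $\psi(y)=y^2$ for $|y|\le s$ and $\psi(y)=2s|y|-s^2$ for $|y|>s$. An
\emph{anchor} is a pair $(z,v)$ with $z\in\R^d$, $\|v\|=1$ and
$\Hess f(z)v=-\lambda v$ for some $\lambda\ge\gamma$. Its \emph{score} at $w$ is
\[
S_{z,v}(w)=\psi\big(\ip{v}{\nabla f(w)}\big)-\mu^2\|w-z\|^2 .
\]
With the convention $\sup\emptyset=-\infty$, define
\[
\Phi(w)=\max\Big\{0,\ \sup_{\text{anchors }(z,v)}S_{z,v}(w)\Big\},
\qquad V(w)=f(w)-\frac{\Phi(w)}{8\mu}.
\]
\end{definition}

\begin{lemma}[Saddle point]\label{lem:saddle}
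Let $J=1$ if $\lambda_{\min}(\Hess f(w))\le-\gamma$ and
$\|g\|+\beta L\eta\le s$, and let $J=0$ otherwise. For every $w$,
\[
\E\Phi(w+\Delta)\ge\Phi(w)-4\mu\eta\|g\|^2-2\mu^2L^2\eta^2
+J\,\frac{\gamma^2\eta^2}{4d}.
\]
\end{lemma}

Since $\Phi$ is a maximum, we can bound it from below at $w+\Delta$ by keeping
the anchor that was best at $w$. Thus we never differentiate $\Phi$ or an
eigenvector. Both losses in the lemma carry a factor $\mu$ and the gain does
not, which is why a small $\mu$ works.

Lemmas~\ref{lem:gradient} and~\ref{lem:saddle} together show that $V$ drops by
$\beta L^2\eta^2$ per step in expectation, until the algorithm is
$\tlO(\sqrt\eta)$-close to a local minimum. As $V$ is bounded, this takes
$\tlO(\eta^{-2})$ steps on average. From then on Lemma~\ref{lem:minimum}
applies.

\section{Conclusion}

After a bounded correction of the objective, the one-step argument for finding
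stationary points also finds local minima of strict saddle functions. We chose
the potential to keep the proof short. We leave open whether a steeper one can
give the rates of \citet{jin2021} by an equally simple calculation.

\begin{thebibliography}{99}\small

\bibitem[Chen et~al.(2020)]{chen2020}
X.~Chen, S.~S. Du and X.~T. Tong (2020). On stationary-point hitting time and
ergodicity of stochastic gradient Langevin dynamics. \emph{JMLR} 21.
arXiv:1904.13016.

\bibitem[Daneshmand et~al.(2018)]{daneshmand2018}
H.~Daneshmand, J.~Kohler, A.~Lucchi and T.~Hofmann (2018). Escaping saddles
with stochastic gradients. \emph{ICML}. arXiv:1803.05999.

\bibitem[Fang et~al.(2019)]{fang2019}
C.~Fang, Z.~Lin and T.~Zhang (2019). Sharp analysis for nonconvex SGD escaping
from saddle points. \emph{COLT}. arXiv:1902.00247.

\bibitem[Foster(1953)]{foster1953}
F.~G. Foster (1953). On the stochastic matrices associated with certain queuing
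processes. \emph{Ann. Math. Statist.} 24, 355--360.

\bibitem[Ge et~al.(2015)]{ge2015}
R.~Ge, F.~Huang, C.~Jin and Y.~Yuan (2015). Escaping from saddle points ---
online stochastic gradient for tensor decomposition. \emph{COLT}.
arXiv:1503.02101.

\bibitem[Hajek(1982)]{hajek1982}
B.~Hajek (1982). Hitting-time and occupation-time bounds implied by drift
analysis with applications. \emph{Adv. Appl. Probab.} 14, 502--525.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Huber(1964)]{huber1964}
P.~J. Huber (1964). Robust estimation of a location parameter.
\emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Jin et~al.(2017)]{jin2017}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan (2017). How to
escape saddle points efficiently. \emph{ICML}. arXiv:1703.00887.

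\bibitem[Jin et~al.(2021)]{jin2021}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade and M.~I. Jordan (2021). On
nonconvex optimization for machine learning: gradients, stochasticity, and
saddle points. \emph{J. ACM} 68(2). arXiv:1902.04811.

\bibitem[Menz and Schlichting(2014)]{menz2014}
G.~Menz and A.~Schlichting (2014). Poincar\'e and logarithmic Sobolev
inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42,
1809--1884.

\bibitem[Moreau(1965)]{moreau1965}
J.-J. Moreau (1965). Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bull. Soc. Math. France} 93, 273--299.

\bibitem[Mudrik et~al.(2026)]{mudrik2026}
L.~Mudrik, I.~Kaminer, S.~Kragelund and A.~H. Clark (2026). Saddle point
evasion via curvature-regularized gradient dynamics. arXiv:2603.15606.

\bibitem[Pemantle(1990)]{pemantle1990}
R.~Pemantle (1990). Nonconvergence to unstable points in urn models and
stochastic approximations. \emph{Ann. Probab.} 18, 698--712.

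\bibitem[Son(2026)]{son2026}
S.~Son (2026). Rapid convergence of tempering chains to multimodal Gibbs
measures. arXiv:2604.04823.

\bibitem[Vlaski and Sayed(2019)]{vlaski2019}
S.~Vlaski and A.~H. Sayed (2019). Second-order guarantees of stochastic
gradient descent in non-convex optimization. arXiv:1908.07023.

\end{thebibliography}

\appendix
\section{Detailed Analysis for Section~\ref{sec:sgd}}\label{app}

We begin with the properties of a step $\Delta=-\eta(SG(w)+n)$ that the proof
uses. Taking $x=-g/\beta$ in \eqref{eq:taylor1} gives $\|g\|^2\le4\beta B$ at
every point. The unit vector $n$ is independent of $SG(w)$ and has mean $0$ and
covariance $I/d$. Hence
\begin{equation}\label{eq:step}
\E\Delta=-\eta g,\qquad \|\Delta\|\le\eta L,\qquad
\E\ip{a}{\Delta}^2\ge\frac{\eta^2\|a\|^2}{d}\quad\text{for all }a\in\R^d .
\end{equation}
We prove the main theorem in the following explicit form.

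\begin{theorem}[Main Theorem, explicit form]\label{thm:explicit}
Let $f$ and the oracle be as in Theorem~\ref{thm:main}, with the constants
\eqref{eq:constants}. Let $\zeta\in(0,1)$ and
$3L\sqrt{\beta\eta}\le s\wedge\epsilon$. Put
\[
N=\Big\lceil\frac{64e\,d\beta B}{\gamma^2\eta^2}\Big\rceil,\qquad
k=\Big\lceil\log\frac2\zeta\Big\rceil,
\]
and for an integer $T\ge kN$ define $r>0$ by
\[
r^2=\frac{2L^2\eta}{\alpha}\Big(\frac{2\beta}{\alpha}
+\log\frac{2(T+1)}{\zeta}\Big).
\]
If $r\le2\delta$, then $w_T$ is within distance $r$ of a local minimum with
probability at least $1-\zeta$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Put $x=\Delta$ in \eqref{eq:taylor1} and use \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minimum}]
Let $u=w-w^\star$ and $Y=2\theta\ip{u}{\Delta}$. By \eqref{eq:convex} and
\eqref{eq:step}, $\E Y\le-2\alpha\eta\theta\|u\|^2$. Also
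$|Y|\le c:=2\theta\eta L\|u\|$, where $c^2/2=\alpha\eta\theta\|u\|^2$, and
$\theta\|\Delta\|^2\le\alpha\eta/2$. Hoeffding's lemma gives
\[
\E X(w+\Delta)=\E\exp\big(\theta\|u\|^2+Y+\theta\|\Delta\|^2\big)
\le\exp\big((1-\alpha\eta)\,\theta\|u\|^2+\alpha\eta\cdot\tfrac12\big).
\]
The last exponent is a convex combination of $\theta\|u\|^2$ and $\frac12$. So
the right side is at most $\max\{X(w),\sqrt e\}$, which is at most $X(w)+1$
because $X\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
The function $\psi$ is convex and differentiable, with
\[
0\le\psi(y)\le y^2,\qquad|\psi'(y)|\le2s,\qquad y\,\psi'(y)\ge0 .
\]
In particular $0\le\Phi\le\|\nabla f\|^2\le4\beta B$. As a supremum of
continuous functions, $\Phi$ is measurable.

Suppose that no anchor has a nonnegative score at $w$. Then $\Phi(w)=0$.
Moreover $J=0$, since otherwise there would be an anchor with $z=w$, and its
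score would be nonnegative. The claim then follows from $\Phi\ge0$.

Otherwise fix an anchor $(z,v)$, with eigenvalue $-\lambda$, such that
$S_{z,v}(w)=\Phi(w)$. One exists because the anchors form a closed set, and the
score is continuous in $(z,v)$ and tends to $-\infty$ as $\|z\|\to\infty$. Put
\[
y=\ip{v}{g},\qquad a=\Hess f(w)v,\qquad h=\ip{a}{\Delta}.
\]
The score is nonnegative, so $\mu^2\|w-z\|^2\le\psi(y)\le\|g\|^2$. Since
$a+\lambda v=(\Hess f(w)-\Hess f(z))v$, we get
\begin{equation}\label{eq:near}
\|w-z\|\le\|g\|/\mu,\qquad\|a+\lambda v\|\le\rho\|g\|/\mu .
\end{equation}
By \eqref{eq:taylor2}, $\ip{v}{\nabla f(w+\Delta)}$ differs from $y+h$ by at
most $\frac\rho2\|\Delta\|^2$. This changes $\psi$ by at most
$s\rho\|\Delta\|^2=\mu^2\|\Delta\|^2$. Write
$\psi(y+h)=\psi(y)+\psi'(y)h+R$, where $R\ge0$ by convexity. Keeping the same
anchor at $w+\Delta$ gives
\begin{equation}\label{eq:expand}
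\Phi(w+\Delta)-\Phi(w)\ \ge\ S_{z,v}(w+\Delta)-S_{z,v}(w)
\ \ge\ \psi'(y)h-2\mu^2\ip{w-z}{\Delta}-2\mu^2\|\Delta\|^2+R .
\end{equation}
We bound the first three terms using \eqref{eq:step}, \eqref{eq:near} and
$\lambda y\psi'(y)\ge0$:
\begin{align*}
\E[\psi'(y)h]&=\eta\lambda\,y\psi'(y)-\eta\,\psi'(y)\ip{a+\lambda v}{g}
\ \ge\ -2s\rho\,\eta\|g\|^2/\mu\ =\ -2\mu\eta\|g\|^2,\\
\E[-2\mu^2\ip{w-z}{\Delta}]&=2\mu^2\eta\ip{w-z}{g}\ \ge\ -2\mu\eta\|g\|^2,\\
-2\mu^2\|\Delta\|^2&\ge-2\mu^2L^2\eta^2 .
\end{align*}
This proves the lemma when $J=0$. When $J=1$ we have
$|y|+|h|\le\|g\|+\beta L\eta\le s$, so both $y$ and $y+h$ lie where $\psi$ is
quadratic, and $R=h^2$. Also \eqref{eq:near} gives
$\|a\|\ge\lambda-\rho s/\mu=\lambda-\mu\ge\gamma/2$. Hence
$\E R\ge\gamma^2\eta^2/(4d)$ by \eqref{eq:step}.
\end{proof}

It remains to sum these one-step inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
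Note that $\beta\eta\le1/9$, because $s\le1\le L$. Let $\tau$ be the first time
at which $w_t$ lies in
\[
\mathcal M=\big\{w:\ \|\nabla f(w)\|\le2L\sqrt{\beta\eta},\ \
\lambda_{\min}(\Hess f(w))>-\gamma\big\}.
\]

\emph{Reaching $\mathcal M$.}
We have $\mu/4\le\beta/2$ and $\gamma^2/(32d\mu)=2\beta L^2$, so
Lemmas~\ref{lem:gradient} and~\ref{lem:saddle} give
\[
\E V(w+\Delta)-V(w)\le-\tfrac12\eta\|g\|^2+(1-2J)\,\beta L^2\eta^2 .
\]
Let $w\notin\mathcal M$. If $\|g\|>2L\sqrt{\beta\eta}$, the first term on the
right is at most $-2\beta L^2\eta^2$. If not, then
$\lambda_{\min}(\Hess f(w))\le-\gamma$ and
$\|g\|+\beta L\eta\le3L\sqrt{\beta\eta}\le s$, so $J=1$. In both cases
\begin{equation}\label{eq:drift}
\E V(w+\Delta)\le V(w)-\beta L^2\eta^2 .
\end{equation}
Any two values of $V$ differ by at most $2B+4\beta B/(8\mu)\le\beta B/\mu$.
Summing \eqref{eq:drift} over the steps before $\tau\wedge N$ therefore yields
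\[
\E[\tau\wedge N]\le\frac{\beta B/\mu}{\beta L^2\eta^2}
=\frac{64\,d\beta B}{\gamma^2\eta^2}\le\frac Ne .
\]
So $\Pr(\tau>N)\le1/e$ from every starting point, and by the Markov property
$\Pr(\tau>T)\le e^{-k}\le\zeta/2$.

\emph{Staying close.}
Condition on the run up to time $\tau$, where $\tau\le T$. Cases 1 and 2 of
Definition~\ref{def:saddle} fail at $w_\tau$, so case 3 provides a local
minimum $w^\star$. By \eqref{eq:convex},
$\|w_\tau-w^\star\|\le2L\sqrt{\beta\eta}/\alpha$, that is,
$X(w_\tau)\le e^{2\beta/\alpha}$. Let $\tau'$ be the first time $t\ge\tau$ with
$\|w_t-w^\star\|>r$. Since $r\le2\delta$, Lemma~\ref{lem:minimum} applies at
all times $\tau\le t<\tau'$. Hence
\[
e^{\theta r^2}\Pr(\tau'\le T)\le\E X(w_{\tau'\wedge T})
\le e^{2\beta/\alpha}+T\le(T+1)\,e^{2\beta/\alpha}
=\frac\zeta2\,e^{\theta r^2}.
\]
The two failure probabilities add up to at most $\zeta$.
\end{proof}

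\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=kN$. Since $k\le3\ell$, for all $\eta\le1/9$ we have
$T=\tlO(\eta^{-2}\ell)$ and $r^2\le C\eta\log(1/\eta\zeta)$, with $C=\tlO(1)$
independent of $\eta$ and $\zeta$. Set
\[
\eta_{\max}=\min\Big\{\frac{(s\wedge\epsilon)^2}{9\beta L^2},\
\frac{\delta^4}{C^2}\Big\}\le\frac19 .
\]
If $\eta\le\eta_{\max}/\ell$, then $3L\sqrt{\beta\eta}\le s\wedge\epsilon$.
Using $\eta\log(1/\eta)\le\sqrt\eta$, we also get
\[
r^2\le C(\sqrt\eta+\eta\ell)\le2C\sqrt{\eta_{\max}}\le2\delta^2 .
\]
So Theorem~\ref{thm:explicit} applies.
\end{proof}

\begin{remark}[No added noise]
The algorithm and the dimension enter the estimates only through
\eqref{eq:step}. If the error of the oracle has covariance at least
$\sigma^2I$ at every point, the same proof applies without the vectors $n_t$,
with $\max\{1,\sigma^{-2}\}$ in place of $d$ in the constants. This covers the
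form of the theorem stated in Appendix~A of \citet{ge2015}.
\end{remark}

\end{document}
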